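# The Discrete Basis Problem and Graph Colouring

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Discrete Basis Problem asks for $k$ sets whose unions reproduce a given collection of sets with as few errors as possible. Its decision version is known to be NP-complete, and unless P = NP no polynomial-time algorithm approximates the least error within a finite ratio. We give a short proof of both statements, taking for granted only the NP-completeness of 3-colourability. To each vertex of an $n$-vertex graph $G$ we assign two sets that differ in one element. The smallest error-free basis of these $2n$ sets has exactly $n+\chi(G)$ members. The construction simplifies a reduction of Orlin and needs neither its edge gadgets nor its intermediate covering problem.

**Keywords:** discrete basis, set basis, Boolean rank, bicliques, graph colouring.

## 1 Introduction

A discrete basis describes a collection of sets by a few building blocks, from which the sets are rebuilt by taking unions. Miettinen [Mie05, Theorems 2.11 and 2.14] showed that deciding whether a good basis exists is NP-complete. He also showed that, unless P = NP, the error of the best basis cannot be approximated within any finite ratio in polynomial time.

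His proofs cite the NP-completeness of the error-free case, the Set Basis Problem, and all of the difficulty lies in that case. It was settled by Stockmeyer [Sto75] and, in the language of bicliques, by Orlin [Orl77]. Orlin's proof is the simplest complete one that we know. It first shows that covering a prescribed part of a bipartite graph is hard, and then attaches a gadget to every edge outside that part.

We prove both of Miettinen's theorems directly from graph colouring. The reduction is a one-line definition, and its analysis (Lemma 2.2) takes two paragraphs. It keeps Orlin's underlying idea, but one extra set per vertex does the work of all his edge gadgets. The theorems themselves are not new; the contribution is the proof.

Section 1.1 fixes the notation. Section 2 states the problem and contains all the proofs. Section 3 compares the argument with earlier ones, and Section 4 concludes.

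### 1.1 Notation

We write $\cup\mathcal S$ for the union of the members of a collection $\mathcal S$, and $\triangle$ for symmetric difference. A collection of sets is identified with the Boolean matrix whose rows are its incidence vectors. The Boolean matrix product is $\otimes$, and $\mathbf I$ is an identity matrix.

Graphs are finite and simple. A *colouring* of $G$ labels the vertices so that adjacent vertices get different labels, and $\chi(G)$ is the least number of labels needed.

## 2 The Discrete Basis Problem

Section 2.1 gives the definitions. Section 2.2 presents the construction, and derives from it first NP-completeness and then inapproximability.

### 2.1 Problem definition

**Problem 1 (Discrete Basis Problem, DBP).** The input is a finite set $U$, a collection $\mathcal C$ of subsets of $U$, and an integer $k$ with $0<k<\min\{|\mathcal C|,|U|\}$. The task is to find a collection $\mathcal B$ of $k$ subsets of $U$ that minimizes the loss

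$$\ell(\mathcal C,\mathcal B)=\sum_{C\in\mathcal C}\ \min_{\mathcal S\subseteq\mathcal B}\,|C\,\triangle\,\cup\mathcal S|.$$

In matrix terms, the loss is the least number of entries in which $\mathbf C$ and $\mathbf S\otimes\mathbf B$ differ, over all Boolean matrices $\mathbf S$.

**Problem 2 (decision DBP).** Given $U$, $\mathcal C$ and $k$ as above and an integer $a\ge 0$, decide whether some collection $\mathcal B$ of $k$ subsets of $U$ has $\ell(\mathcal C,\mathcal B)\le a$.

A collection $\mathcal B$ of any size is an *exact basis* of $\mathcal C$ if its loss is zero, that is, if every $C\in\mathcal C$ is a union of members of $\mathcal B$. In that case, whenever $x\in C\in\mathcal C$, some $B\in\mathcal B$ satisfies $x\in B\subseteq C$.

### 2.2 Complexity of the problem

The only outside result we use is that the following problem is NP-complete [GJS76].

**Problem 3 (3-colourability).** Given a graph $G$, decide whether $\chi(G)\le 3$.

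**Definition 2.1 (the sets of a graph).** Let $G=(V,E)$ have $n$ vertices. For each $v\in V$ take a new element $v'$, called its *tag*. Let $U_G$ consist of the vertices and their tags, and let $\mathcal C_G$ consist of the sets

$$Q_v=\{v'\}\cup\{u\in V: uv\notin E\},\qquad P_v=Q_v\setminus\{v\}\qquad(v\in V).$$

Since $G$ has no loops, $v\in Q_v$. The tag $v'$ lies in $P_v$ and $Q_v$ and in no other set of $\mathcal C_G$. Hence the sets are distinct, and $|\mathcal C_G|=|U_G|=2n$.

**Lemma 2.2.** *The smallest exact basis of $\mathcal C_G$ has $n+\chi(G)$ members.*

*Proof.* Colour $G$ with $\chi(G)$ colours. The colour class $K$ of a vertex $v$ satisfies $v\in K\subseteq Q_v$, so $Q_v=P_v\cup K$. Thus the $n$ sets $P_v$ and the $\chi(G)$ colour classes form an exact basis.

Conversely, let $\mathcal B$ be an exact basis. For each vertex $v$ choose $X_v,Y_v\in\mathcal B$ with

$$v'\in X_v\subseteq P_v,\qquad v\in Y_v\subseteq Q_v.$$

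The set $X_v$ differs from $Y_v$ because it lacks $v$. It differs from $X_u$ and $Y_u$ for all $u\ne v$ because they lack $v'$. So at most $|\mathcal B|-n$ different sets occur among the $Y_v$. If $uv\in E$, then $u\in Y_u$ and $u\notin Q_v\supseteq Y_v$, so $Y_u\neq Y_v$. Therefore $v\mapsto Y_v$ is a colouring, and $\chi(G)\le|\mathcal B|-n$. ■

**Example 2.3 (a path).** Let $G$ have the vertices $1,2,3,4$ and the edges $13$, $14$, $24$. It has a colouring with the classes $\{1,2\}$ and $\{3,4\}$.

| $v$ | $P_v$ | $Q_v$ |
|---|---|---|
| 1 | $\{1',2\}$ | $P_1\cup\{1,2\}$ |
| 2 | $\{2',1,3\}$ | $P_2\cup\{1,2\}$ |
| 3 | $\{3',2,4\}$ | $P_3\cup\{3,4\}$ |
| 4 | $\{4',3\}$ | $P_4\cup\{3,4\}$ |

The table shows an exact basis of six sets, and by Lemma 2.2 five sets do not suffice. □

**Lemma 2.4.** *The decision DBP is NP-hard, even when $a=0$.*

*Proof.* Let $G$ be an instance of Problem 3. By adding isolated vertices we may assume $n\ge4$. Then $n+3<2n$, so $\langle U_G,\mathcal C_G,n+3\rangle$ is a valid input, and it can be written down in polynomial time. An exact basis stays exact when further subsets of $U_G$ are added to it. By Lemma 2.2, an exact basis of $n+3$ sets therefore exists if and only if $\chi(G)\le3$. ■

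**Lemma 2.5.** *The decision DBP belongs to NP.*

*Proof.* A witness consists of $\mathcal B$ and one subcollection $\mathcal S_C\subseteq\mathcal B$ for each $C\in\mathcal C$. It takes $k|U|+k|\mathcal C|$ bits, where $k<|U|$. The inequality $\sum_C|C\,\triangle\,\cup\mathcal S_C|\le a$ can be checked in polynomial time. ■

Together, the last two lemmas give the first theorem.

**Theorem 2.6.** *The decision version of the Discrete Basis Problem is NP-complete.*

For the second theorem we use the same measure of quality as [Mie05].

**Definition 2.7 (approximation factor).** Let $\ell^*$ be the least loss attainable on an instance. The *approximation factor* of a solution $\mathcal B$ is $\ell(\mathcal C,\mathcal B)/\ell^*$, where $0/0=1$ and $b/0=\infty$ for $b>0$.

**Theorem 2.8.** *Unless P = NP, no polynomial-time algorithm for the Discrete Basis Problem achieves a finite approximation factor on every instance. This excludes constant factors as well as factors that depend on the input.*

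*Proof.* Run such an algorithm on the instance from Lemma 2.4, and let $\mathcal B$ be its output. If $\chi(G)\le 3$, then $\ell^*=0$, and a finite factor forces $\mathcal B$ to be exact. If $\chi(G)>3$, then no basis of $n+3$ sets is exact.

Exactness can be tested in polynomial time, since a set $C$ is a union of members of $\mathcal B$ precisely when it is the union of all the members contained in $C$. So we can decide 3-colourability in polynomial time, and P = NP. ■

## 3 Related work

The size of a smallest exact basis is also known as the Boolean rank of the matrix, and as the biclique cover number of the corresponding bipartite graph [MN20, Par26]. Section 3.1 covers the work phrased in terms of sets. Section 3.2 covers the work on bicliques, which is the closest to ours.

### 3.1 The Set Basis Problem

Stockmeyer [Sto75] proved the Set Basis Problem NP-complete by a reduction from vertex cover; see also [GJ79, problem SP7]. His result holds even for sets of at most three elements. The theorems of [Mie05] make no such restriction, and we do not prove it.

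The steps from error-free hardness to Theorems 2.6 and 2.8, including the test for exactness, are those of Miettinen [Mie05, Section 2.2]. We have written them out so that nothing depends on that source.

### 3.2 Analogues to bicliques

Orlin [Orl77] starts from covering the vertices of a graph by cliques, which amounts to colouring its complement. To compare the two proofs, let $\mathbf N$ be the adjacency matrix of the complement of $G$, and let $m$ be the number of non-adjacent pairs of distinct vertices in $G$.

Orlin first observes that covering just the diagonal of $\mathbf I+\mathbf N$ by all-ones submatrices takes $\chi(G)$ submatrices. He then disposes of the $2m$ off-diagonal ones. Each receives a new row and a new column, which force an extra submatrix that covers it. The resulting matrix has order $n+2m$.

This two-step plan is still in use. Goetze and Schwebler [GS26] recast it as a general framework for covering problems. Shitov uses a matrix with one extra row and column per ordered edge for fooling sets [Shi13], and a gadget for each free entry for the nonnegative rank [Shi17].

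The second step cannot simply be left out. The outline of Orlin's proof in [Par26, Lemma 2] stops at $\mathbf I+\mathbf N$, but the Boolean rank of that matrix can exceed $\chi(G)$. In Example 2.3 it has four different nonzero rows, while $\chi(G)=2$ and two sets have at most three nonempty unions.

Our matrix, with the rows $P_v$ and the tag columns listed first, is

$$\begin{pmatrix}\mathbf I&\mathbf N\\ \mathbf I&\mathbf I+\mathbf N\end{pmatrix}.$$

Two ideas in it are Orlin's: the diagonal of $\mathbf I+\mathbf N$ encodes a colouring, and a new element forces a basis set. The lower bound in Lemma 2.2 is the standard argument that counts entries which cannot share an all-ones submatrix [Par26, Lemma 3].

What we add is the observation that the forced set can be the whole input set $Q_v$ with the single element $v$ removed. This merges all the gadgets of a row into one set, and we have not found it in the literature. The matrix has order $2n$ for every graph. There is no intermediate problem, and no object is indexed by an edge. Each input set is either a basis set or the union of two.

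More elaborate reductions give stronger conclusions of other kinds. Chalermsook et al. [CHHK14] show that the *number* of sets in an exact basis is hard to approximate. Chandran, Issac and Karrenbauer [CIK16] give a conditional lower bound on the running time that is doubly exponential in $k$. Neither result is needed for Theorems 2.6 and 2.8.

## 4 Conclusions and future work

We have seen that the $2n$ sets of Definition 2.1 need exactly $n+\chi(G)$ basis sets. This identity yields both the NP-completeness of the Discrete Basis Problem and, unless P = NP, its inapproximability within any finite ratio. Both hold already for $2n\times 2n$ matrices with $k=n+3$.

Our basis sets overlap, so the argument does not cover the variants in [Mie05] that require them to be disjoint. It would be interesting to find an equally short reduction for those variants.
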